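# A complete criterion for redundancy in credal Influence Diagrams

Claude

*Autonomous unpublished manuscript*

In an influence diagram, d-separation identifies informative arcs that can be removed without loss. We show that this test is unsafe when probabilities are imprecise and strategies are ranked by their lower expected utility, and we determine what replaces it. The setting is that of finite no-forgetting diagrams with one value node, local credal sets combined by strong extension, and randomized strategies chosen in advance. A polynomial-time procedure groups the imprecise nodes into blocks, gives each block a hidden common parent, and repeats the classical test until it reaches a least fixed point. We prove that removing the remaining arcs preserves the maximin value. We then characterize all the sets of arcs that can be removed for every choice of state spaces and numbers. Removing any other set causes a loss in some model with strictly positive tables and arbitrarily narrow credal sets.

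Key words: Decision theory, Influence diagrams, Credal networks, Maximin strategy, Value of information

## 1 Introduction

An influence diagram describes a sequential decision problem by a graph and a collection of probability tables. The arcs entering a decision list what is known when it is taken, and the size of a decision function is exponential in their number. Fagiuoli and Zaffalon [4] showed that a backward sequence of d-separation tests finds arcs that are never needed. Related procedures appear in [10,16,18]. Van Merwijk, Carey and Everitt [13] proved the converse for arcs leaving chance nodes in soluble diagrams, a class that includes the no-forgetting ones. Partial results beyond this class are in [2,11].

All these results assume that the tables are known. When they are not, it is usual to replace them by sets of tables, called credal sets [1,12], and a common objective is the largest worst-case expected utility. Much less is known about what is then relevant to a decision. Markov strategies suffice in robust Markov decision processes with rectangular uncertainty [7,17,19], and may fail otherwise [19]. The uncertainty sets for which such a process admits dynamic programming are characterized in [5]. A sufficient condition for ignoring one observation is given in [6]. We know of no complete graphical criterion for diagrams with imprecise probabilities, even with one decision.

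This paper gives one for finite no-forgetting diagrams with one value node, under the strong extension and with randomized strategies. Any number of decisions and hidden variables is allowed, and any set of chance nodes may be imprecise. The theorem of [4], its converse for these diagrams, and the sufficiency of Markov strategies in finite-horizon rectangular models with a terminal reward are special cases.

We view the problem as a game against nature. From the theory of multi-agent diagrams we borrow strategic relevance [8] and the idea that several agents may jointly ignore information [14]. The reduction of [14] assumes sufficient recall, which nature generally lacks. Nature gains by correlating its choices at different nodes, and the main task is to find exactly where it needs to. For the converse we use two known ideas: encrypting a message along an active path [3,11], and recursively forcing decisions to forward messages [13]. The new difficulty is to force nature to supply some of the keys, while preventing both players from exploiting what the construction lets them see.

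Section 2 defines the model, and section 3 shows that the classical test fails. Section 4 gives the criterion and the two main theorems. Section 5 contains examples, and section 6 discusses the scope of the results. The lemmas are proved in the Appendix.

## 2 A formal description of credal influence diagrams

Let $G=(N,A)$ be a directed acyclic graph, with a fixed topological order $<$. Its nodes are the chance nodes $C$, the decisions $D_1<\dots<D_k$, and a childless value node $v$. We write $\pi(t)$ for the parents of $t$ in $G$, and put $Z_i=\pi(D_i)\cup\{D_i\}$. We assume *no-forgetting*: $Z_i\subseteq\pi(D_j)$ for $i<j$.

Let $I$ be the set of informative arcs, those entering decisions. For $E\subseteq I$, the graph $G[E]$ is obtained by deleting $I\setminus E$. The sets $Z_i$ always refer to $G$.

**Definition 1** *A **structure** consists of $G$, a set $K\subseteq C$ of imprecise nodes, and a set $\rho(t)\subseteq\pi(t)$ for each $t\in K$. A **quantification** of it consists of:*

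- *a finite state space $\Omega_t$ for the variable $X_t$ of each chance or decision node;*
- *a table $P[X_t|X_{\pi(t)}]$ for each $t\in C\setminus K$;*
- *a finite nonempty family of tables $P_\theta[X_t|X_{\pi(t)}]$, $\theta\in\Theta_t$, for each $t\in K$;*
- *a real utility $X_v=u(X_{\pi(v)})$.*

We may let $X_v$ be random given its parents, since only its conditional mean matters. The *width* of a quantification is the largest total variation distance between $P_\theta[\,\cdot\,|x]$ and $P_{\theta'}[\,\cdot\,|x]$, over all imprecise nodes, parameters and parent states.

**Definition 2** *A **scenario** $\tau$ is a family of maps $\tau_t:\Omega_{\rho(t)}\to\Theta_t$, $t\in K$. Under $\tau$, node $t$ uses the table with parameter $\theta_t=\tau_t(X_{\rho(t)})$.*

Thus $\rho(t)=\pi(t)$ gives the usual separately specified credal sets, one for each parent state. The choice $\rho(t)=\emptyset$ gives an extensive specification, in which a whole table is selected at once. Minimizing over scenarios is the same as minimizing over the strong extension [12].

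A *pure strategy for* $F\subseteq I$ assigns to each decision a function of its parents in $G[F]$. A *strategy* is a probability distribution on pure strategies. It is *behavioural* if each decision draws its action independently, from a rule depending on those parents. We write $U(\sigma,\tau)$ for the expected utility, and $U(\sigma,\mu)$ for its average under a distribution $\mu$ on scenarios.

**Definition 3** *The **maximin value** of $F\subseteq I$ is*
$$V(F)=\max_{\sigma\text{ for }F}\ \min_\tau\ U(\sigma,\tau).$$
*The set $F$ is **sufficient** if $V(F)=V(I)$ for every quantification. An arc $e$ is **redundant** if $I\setminus\{e\}$ is sufficient.*

We use d-separation in terms of walks, in which nodes may repeat. A walk is *$Z$-open* if each interior occurrence of a node is a collider exactly when the node is in $Z$. Passing to a suffix, we may assume that a walk never returns to its first node. The symbol $\hat t$ denotes a new parent attached to $t$ alone. We need three standard facts.

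- Two nodes outside $Z$ are d-connected given $Z$ exactly when a $Z$-open walk joins them [18].
- Equivalently, $Z$ does not separate them in the moral graph of the smallest ancestral set containing them and $Z$ [9].
- If $\hat t$ is d-separated from $v$ by $Z$, then $\mathbb E[X_v|X_Z]$ does not depend on the table of $t$, provided the conditioning event stays possible [18].

## 3 Redundancy under imprecision

Consider four variables with values $\pm1$. The roots $X$ and $S$ are imprecise, and each may have any distribution. The precise node $Y$ equals its parent $X$ with probability $3/4$. The decision $D$ observes $X$ and $Y$, and the utility is
$$u=S\,(D-2Y).$$
The set $\{Y,D\}$ d-separates $X$ from $v$. Hence the test of [4] removes $X\to D$, and the arc is indeed useless in each single scenario.

Nevertheless it is needed. Since $\mathbb E[2Y|X]=X$, the rule $D=X$ earns $0$ in every scenario. Without the arc, put $m(y)=\mathbb E[D|Y=y]$. The two scenarios $X=S=1$ and $X=S=-1$ give an average utility of
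$$\frac{m(1)-m(-1)}{4}-1\le-\frac12 .$$

The loss arises because nature's best mixture of scenarios correlates $X$ and $S$, as a hidden common parent would. One could add such a parent to all the imprecise nodes, but this keeps too much. In a rectangular Markov decision process it keeps the entire history, although the current state suffices. Moreover, the correlations that nature needs depend on the arcs that the decisions use, and conversely. The criterion must resolve this circularity.

## 4 Graphical identification of the sufficient sets

Let $\mathcal B$ be a partition of $K$ into *blocks*. Form $G_{\mathcal B}[E]$ from $G[E]$ by adding, for each block $B$ with at least two members, a hidden root $h_B$ with an arc to each member.

**Definition 4** *The set $R(\mathcal B)\subseteq I$ is built for $i=k,\dots,1$. Let $E$ consist of the arcs already selected for $D_{i+1},\dots,D_k$. An arc $(y,D_i)\in I$ is selected if, in $G_{\mathcal B}[E]$, the node $D_i$ is an ancestor of $v$ and there is a $Z_i$-open walk from $y$ to $v$.*

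Whichever informative arcs are present,
$$\text{a $Z_i$-open walk ending at $v$ uses no arc entering } D_1,\dots,D_i. \tag{1}$$
Indeed, the tail of such an arc is in $Z_i$ and is not a collider, so it must be the first node of the walk. Its head is then a collider. The third node is therefore another such tail, which is impossible.

Consequently the test for $D_i$ is unaffected by the arcs entering $D_1,\dots,D_i$. So $R(\mathcal B)$ is the reduction of [4] applied after adding the hidden roots, with decisions that cannot influence $v$ losing all their arcs.

**Definition 5** *Two imprecise nodes $s<t$ are **coupled in** $E$ if, in $G[E]$, the node $t$ is an ancestor of $v$ and there is a $\rho(t)$-open walk from $\hat s$ to $v$. Let $\mathcal B(E)$ be the partition of $K$ into connected components of this relation. Put*
$$E_0=\emptyset,\qquad E_{n+1}=R(\mathcal B(E_n)),\qquad E^*=\bigcup_n E_n .$$

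Enlarging $E$ coarsens $\mathcal B(E)$. Coarsening $\mathcal B$ enlarges $R(\mathcal B)$, by backward induction on $i$. Hence the sets $E_n$ increase, and $E^*$ is the least solution of $E=R(\mathcal B(E))$.

The iteration stops when the partition stops changing, so there are at most $|K|+1$ rounds. A round takes one linear-time search from $v$ for each decision and each imprecise node [18]. The total time is $O\big((|K|+1)(|K|+k)(|N|+|A|)\big)$.

The next lemma is proved in the Appendix.

**Lemma 6** *Let $K'$ be the set of imprecise ancestors of $v$ in $G[E]$. The nodes of $K\setminus K'$ are singleton blocks of $\mathcal B(E)$. Every other block $B$ is an interval of $(K',<)$. Moreover, if $r\in K'$ precedes $B$, then $Z_B=\bigcap_{t\in B}\rho(t)$ d-separates $\hat r$ from $v$ in $G[E]$.*

**Theorem 7** *For every quantification, $V(E^*)=V(I)$, and this value is attained by a behavioural strategy for $E^*$.*

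PROOF. Both $V(I)$ and the best value of a behavioural strategy for $E^*$ are attained, and are continuous in the tables. We may therefore assume that all chance tables are strictly positive. Fix a small $\varepsilon>0$, and consider only decision rules that give each action probability at least $\varepsilon$.

Put $\mathcal B=\mathcal B(E^*)$. Form a game with one player for each decision and one for each block. A decision chooses a rule depending on its $E^*$-parents, and maximizes $U$. A block $B$ chooses a distribution $\mu_B$ on the partial scenarios $\tau_B=(\tau_t)_{t\in B}$, and minimizes $U$. Each player chooses from a polytope, and $U$ is affine in each choice. By Nash's theorem [15] there is an equilibrium $(\sigma^*,\mu^*)$, with $\mu^*=\prod_B\mu_B^*$. Call its payoff $u^*$. We show that neither side gains from a joint deviation.

*Nature.* Against $\sigma^*$, only the ancestors of $v$ in $G[E^*]$ matter. By lemma 6 their blocks are ordered, say $B_1<\dots<B_m$. Fix $B=B_l$, and let the later blocks follow $\mu^*$. Then
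$$U=\sum_z P[X_{Z_B}=z]\;Q_z(\tau_B),\qquad Q_z(\tau_B)=\mathbb E[X_v|X_{Z_B}=z].$$
The weights are positive. They depend only on the earlier blocks, because $Z_B$ precedes every node of $B$. By lemma 6, $Q_z$ does not depend on the earlier blocks.

Since $Z_B\subseteq\rho(t)$ for all $t\in B$, different values of $z$ involve disjoint entries of $\tau_B$. So the best replies of $B$ are exactly the $\tau_B$ that minimize every $Q_z$, whatever the earlier blocks do. The distribution $\mu_B^*$ is supported on these replies.

Starting from any scenario, replace its parts by $\mu^*_{B_m},\dots,\mu^*_{B_1}$, in this order. No step increases $U$. Hence
$$U(\sigma^*,\tau)\ge u^*\quad\text{for all }\tau. \tag{2}$$

*The decisions.* With $\mu^*$ fixed, the model is a precise diagram on $G_{\mathcal B}[I]$. The root $h_B$ has value $\tau_B$, and the mixture of a singleton block is absorbed into its table. Let $D_{i+1},\dots,D_k$ follow $\sigma^*$, and let $D_1,\dots,D_i$ use arbitrary rules on all their parents.

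If $D_i$ is not an ancestor of $v$ in the resulting graph, its rule is immaterial. Otherwise let $Q=\mathbb E[X_v|X_{Z_i}]$. The first $i$ rules are functions of $X_{Z_i}$, so they cancel from $Q$.

Let $\Gamma$ be the set of parents of $D_i$ that $E^*=R(\mathcal B)$ discards. A $(Z_i\setminus\Gamma)$-open walk from $\Gamma$ to $v$ would be $Z_i$-open from its last visit to $\Gamma$, contrary to definition 4. Thus $Q$ does not depend on $X_\Gamma$, as in [4, lemma 6].

All parent states have positive probability. The equilibrium condition therefore says that $\sigma_i^*$ maximizes the mean of $Q$ at every parent state. So it is optimal among rules using all of $\pi(D_i)$, whatever the earlier rules are. Replacing the rules by $\sigma^*_k,\dots,\sigma^*_1$ in turn gives $U(\sigma,\mu^*)\le u^*$ for every behavioural $\sigma$ for $I$ that respects the bound $\varepsilon$.

Such strategies approximate every pure strategy within $O(\varepsilon)$, uniformly in the scenario. Hence $V(I)\le u^*+O(\varepsilon)$. Combine this with (2) and let $\varepsilon\to0$. ∎

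For the converse, we first produce a loss in a game where the players are bound by artificial duties. We then replace the duties, one at a time, by rewards and penalties that the graph can express.

Let $\mathbb T_p$ be the group of complex $p$-th roots of unity, with $p$ prime. In the quantifications below, the variable of a node is a tuple of *registers*, each ranging over some $\mathbb T_p$. A node without registers has one state.

Similarly, $\Theta_t$ is a product of *coordinates*. Each coordinate $\theta_t^\lambda$ has a name $\lambda$, which determines its range, either $\mathbb T_3$ or $\mathbb T_5$. A name may occur at several nodes. The *reference mixture* $\mu^\circ$ draws one uniform value for each name, independently, and uses it at every node and parent state.

There are two kinds of duties.

- A *decision duty of level $n$ at $D_i$* is an equation $a=x_1$ or $a=x_1/x_2$ between registers with the same range. Here $a$ belongs to $D_i$, and each $x_l$ belongs to a node $y_l$ with $(y_l,D_i)\in E_n$.
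- A *nature duty of level $n$* is an equation $\theta_s^\lambda=\theta_t^\lambda$, where $s$ and $t$ are coupled in $E_n$.

One register $a^*$ of one decision is distinguished. A pure strategy for $I$ is *deficient* if there is a value that its decision function never assigns to $a^*$.

**Definition 8** *A **certificate** consists of such a quantification, a finite list of duties, and a behavioural strategy $\sigma^\circ$ for $I$ whose rules satisfy the decision duties at every parent state. It must have two properties:*

- *(i) $U(\sigma^\circ,\tau)>0$ for every scenario $\tau$ that satisfies the nature duties almost surely against $\sigma^\circ$;*
- *(ii) $U(\sigma,\mu^\circ)<0$ for every deficient pure strategy $\sigma$ that satisfies the decision duties almost surely against $\mu^\circ$.*

The following lemma is the main step. It too is proved in the Appendix.

**Lemma 9** *Any one duty of a certificate can be deleted, and a new certificate with the same $a^*$ obtained, by changing the numbers and adding finitely many registers, coordinates and duties, as follows.*

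- *(a) A nature duty of level $n$ is replaced by decision duties of level $n$.*
- *(b) A decision duty of level $n$ at $D_i$ is replaced by decision duties of level $n$ at later decisions, and by nature duties of level $n-1$.*

*The new registers range over $\mathbb T_3$, $\mathbb T_5$ or $\mathbb T_{41}$. The added registers, coordinates and duties depend only on the structure, on the form, nodes and level of the deleted duty, and on whether its range is $\mathbb T_3$. The increase in width can be made arbitrarily small.*

**Theorem 10** *A set $F\subseteq I$ is sufficient if and only if, for every directed path*
$$x\to D_{j_1}\to\dots\to D_{j_m},\qquad x\in C,\quad m\ge1, \tag{3}$$
*whose arcs are in $E^*$, the set $F$ contains an arc into $D_{j_m}$ from an earlier node of the path.*

*If the condition fails, then $V(F)<V(I)$ for some quantification with strictly positive tables and arbitrarily small width. In particular, an informative arc leaving a chance node is redundant if and only if it is not in $E^*$.*

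PROOF. Suppose the condition holds. Recursively, call a node *available* to $D_i$ if it is an $F$-parent of $D_i$, or if it is a decision all of whose $E^*$-parents are available to $D_i$. This is the notion of an implied variable in [11].

Every $E^*$-parent of $D_i$ is available. Otherwise, following unavailable parents backwards would lead to a chance node, and give a path (3) violating the condition. Under a pure strategy for $E^*$, each decision can therefore recompute its $E^*$-parents from its $F$-parents. By induction on $i$, this gives a pure strategy for $F$ that takes the same actions. So $V(F)\ge V(E^*)=V(I)$, by theorem 7.

Suppose now that a path (3) violates the condition. Take a prime $m_0>5$, and give each node of the path one register in $\mathbb T_{m_0}$. There are no other registers and no coordinates. Make the register of $x$ uniform, and let $a^*$ be that of $D_{j_m}$. Give each decision on the path the duty of copying its predecessor, at a level $n$ with $E_n=E^*$. Let $\sigma^\circ$ do this copying, and put $u=1$. This is a certificate: (i) is clear, and (ii) holds because no deficient strategy satisfies the duties.

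Rank duties by level. Within a level, put nature duties highest, followed by the duties at $D_1,\dots,D_k$ in decreasing rank. Lemma 9 replaces a duty by finitely many duties of lower rank. After finitely many applications we obtain a certificate without duties.

The number of applications and the list of added registers do not depend on $m_0$. So the final width can be made arbitrarily small. Let $\Lambda$ be the number of joint states of all the added registers, and choose $m_0>\Lambda$.

No $F$-parent of $D_{j_m}$ lies on the path, so these parents hold only added registers. A pure strategy for $F$ therefore assigns at most $\Lambda$ values to $a^*$, and is deficient. It follows that
$$V(F)\le\max_{\sigma\text{ pure for }F}U(\sigma,\mu^\circ)<0<\min_\tau U(\sigma^\circ,\tau)\le V(I).$$
The inequalities survive mixing every table with a small multiple of the uniform table, which does not increase the width.

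For the last assertion, take $F=I\setminus\{e\}$. If $e\notin E^*$ then $F\supseteq E^*$, so $F$ is sufficient. If $e\in E^*$ then $e$ itself is a violating path. ∎

## 5 Examples

*The need for iteration.* Take the arcs $X\to Y\to O\leftarrow S\to v$ and $O\to J$. A single decision $D$ observes $X,Y,O,J$ and is a parent of $v$. Let $X,S,J$ be imprecise and separately specified.

In $G[\emptyset]$, the only imprecise ancestor of $v$ is $S$. All blocks are singletons, and $E_1$ keeps the observations $Y$ and $O$. Now $X$ is an ancestor of $v$ and becomes coupled with $S$. So $E_2$ also keeps $X$, and the iteration stops. Exactly one arc, $J\to D$, is redundant.

The full set $I$ is also a fixed point, because the arc $J\to D$ couples $J$ with $S$ and thereby justifies itself. It is therefore essential to start from the empty set.

*Markov decision processes.* Let $S_{i+1}$ have parents $S_i$ and $D_i$, let $D_i$ observe the history up to $S_i$, and let $v$ have the parent $S_{k+1}$. Suppose all the states are imprecise.

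If $S_i\in\rho(S_{i+1})$ for all $i$, no coupling ever arises, and $E^*$ consists of the arcs $S_i\to D_i$. This covers both state-action and state rectangularity [7,17,19]. If instead every $\rho(S_i)$ is empty, there is a single block $B$. The walk $S_j\leftarrow h_B\to S_{k+1}\to v$ then shows that no arc $S_j\to D_i$ is redundant.

*Factored states.* Split each state into two imprecise components $S_i'$ and $S_i''$. Each has as parents its own predecessor and the previous decision, and both final components are parents of $v$. Suppose every credal set is separately specified.

Each node of one chain is coupled with each node of the other, so there is again a single block. Thus no observation of a past component is redundant, although the state is fully observed and every local specification is rectangular. If both previous components are added to $\pi(t)$ and $\rho(t)$ for every component $t$, the blocks become the pairs $\{S_i',S_i''\}$, and the current state suffices.

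## 6 Comments

Theorem 10 concerns what can be inferred from the structure alone. Its counterexamples may have large state spaces, and the loss may be small compared with the range of the utility. A particular quantification can admit further reductions.

Randomization is a real assumption. If only pure strategies are allowed, an otherwise irrelevant coin can be useful as a means of hedging. Theorem 7 needs only independent randomization at each decision. The additional removals allowed by theorem 10 use a random draw shared by the decisions, so that one of them can recompute another.

For a sum of several utilities, merging the value nodes gives a safe reduction. We do not claim that this reduction is minimal. A complete criterion for that case remains open, as does one for credal networks under epistemic irrelevance.

## 7 Appendix

**Proof of Lemma 6.** If $s<t$ are coupled, the walk from $\hat s$ is directed until it reaches $v$ or a node of $\rho(t)$. So both nodes are in $K'$.

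Take the part of $G[E]$ consisting of $v$ and its ancestors, add $\hat t$ for every $t\in K'$, and let $\mathcal M$ be the moral graph. In it, $\hat t$ is adjacent to every node of $\rho(t)$. Let $H_t$ be the component of $v$ in $\mathcal M-\rho(t)$.

For $r<t$ in $K'$, we have $\hat r\in H_t$ exactly when $r$ and $t$ are coupled. For $r\ge t$ in $K'$ we always have $\hat r\in H_t$, since a directed path from $r$ to $v$ avoids $\rho(t)$.

Let $s<r<t$ be in $K'$, with $s$ and $t$ coupled. If $r$ is not coupled with $t$, then $\hat r\notin H_t$, so $\rho(r)$ is disjoint from $H_t$. Hence $H_t\subseteq H_r$, and $s$ is coupled with $r$. In either case $r$ is in the block of $s$ and $t$. So blocks are intervals.

Now let $r\in K'$ precede $B$. For $t\in B$, let $L_t$ be the component of $\hat r$ in $\mathcal M-\rho(t)$. It differs from $H_t$. If $t,t'\in B$ are coupled, in either order, then $\hat t'\in H_t$. Thus $\rho(t')\subseteq H_t\cup\rho(t)$, which is disjoint from $L_t$. This gives $L_t\subseteq L_{t'}$, and equality follows by symmetry.

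So all the $L_t$, $t\in B$, are the same set. It does not contain $v$, and its outside neighbours lie in every $\rho(t)$. Hence $Z_B$ separates $\hat r$ from $v$. ∎

The proof of lemma 9 needs two preliminary lemmas and a way to send messages along walks.

**Lemma 11** *Let $E=R(\mathcal B)$ and $(y,D_i)\in E$. Then $G_{\mathcal B}[E]$ contains:*

- *(a) a $Z_i$-open walk from $\hat w$ to $v$, for some $w\in C\cup\{v\}$ that is $y$ or a child of $y$;*
- *(b) a directed path from $D_i$ to $v$ whose second node is not a decision.*

PROOF. We begin with a remark. Suppose $D_j$ is an ancestor of $v$, and $c$ is a collider on a $Z_j$-open walk ending at $v$. By (1), $c$ is a chance node in $\pi(D_j)$. The rest of the walk shows that $(c,D_j)\in E$. So there is a directed path $c\to D_j\to\dots\to v$.

We prove (a) by backward induction on $i$. Take a $Z_i$-open walk from $y$ to $v$. If its first arc points into $y$, then $y$ is a chance node by (1), and we prefix $\hat y$. If its first arc is $y\to w$ with $w$ not a decision, we replace $y$ by $\hat w$.

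Otherwise the first arc is $y\to D_j$, with $j>i$ by (1). Induction gives a suitable $w$ and a $Z_j$-open walk from $\hat w$. If all its colliders are in $Z_i$, it is $Z_i$-open, since $Z_i\subseteq Z_j$. If not, cut it at its first collider outside $Z_i$, and continue along the directed path of the remark. The result is $Z_i$-open.

For (b), take any directed path from $D_i$ to $v$. If it starts with $D_i\to D_j$, apply (a) to this arc. We get a non-decision child $w$ of $D_i$ and a $Z_j$-open walk from $\hat w$. This walk is directed until it reaches $v$ or its first collider. In the latter case, continue by the remark. ∎

We may assume that a certificate has strictly positive tables. Indeed, mix each table with a small multiple of the uniform one. This enlarges the set of possible outcomes, so a strategy or scenario that satisfies the duties afterwards also did so before. The finitely many strict inequalities of definition 8 persist.

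An *extension* of a certificate adds registers and coordinates, and extends $\sigma^\circ$ to the new registers. Its tables depend continuously on $\delta\in[0,1/4]$, and it satisfies three conditions.

1. At chance nodes, and at decisions under $\sigma^\circ$, the old registers keep their old conditional laws. In particular they read only old registers and old coordinates. The new registers of a node are filled after its old ones.
2. When $\delta=0$, the new registers of chance nodes, and of decisions under $\sigma^\circ$, are functions of new registers of the parents and of *coins*, that is, independent draws with fixed laws.
3. Every outcome possible at $\delta=0$ is possible at every $\delta>0$.

**Lemma 12** *In an extension with sufficiently small $\delta>0$, properties (i) and (ii) of definition 8 hold for the old utility and the old list of duties.*

PROOF. By condition 3, whatever satisfies the duties at $\delta>0$ does so at $\delta=0$. There are finitely many scenarios and pure strategies, so by continuity it suffices to treat $\delta=0$. The new coordinates then have no effect. Condition on the coins.

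Under $\sigma^\circ$ all new registers become constants. A scenario satisfying the old duties thus becomes an old scenario satisfying them, and its payoff is positive.

Under a pure strategy $\sigma$, the new registers in $\pi(D_i)$ are functions of the actions of $D_1,\dots,D_{i-1}$. By induction and no-forgetting, these actions are functions of the old registers in $\pi(D_i)$. So $\sigma$ becomes an old pure strategy for $I$. If $\sigma$ is deficient and satisfies the old duties, the same holds for this strategy, and its payoff is negative.

Averaging over the coins completes the proof. ∎

*Channels.* Let $w$ be a chance node or $v$. A $Z$-open walk from $\hat w$ to $v$ has the form
$$\hat w\to\dots\to c_1\leftarrow\dots\leftarrow f_1\to\dots\to c_2\ \cdots\ c_q\leftarrow\dots\leftarrow f_q\to\dots\to v,$$
with $q\ge0$ colliders $c_l$ and as many forks $f_l$.

A *channel* in $\mathbb T_p$ along this walk works as follows. The node $w$ draws a *signal* $\kappa_0\in\mathbb T_p$, and each fork $f_l$ draws an independent uniform *key* $\kappa_l$. These values are copied along the arcs of the walk, with a separate new register for each occurrence of a node. The collider $c_l$ stores only the ratio $r_l=\kappa_l/\kappa_{l-1}$ of the two values reaching it. If $w$ is $c_1$ or $v$, it uses the signal without storing it.

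The value delivered to $v$ is $\kappa_q=\kappa_0r_1\cdots r_q$. The nodes of $Z$ hold all the ratios and no other register of the channel.

At a decision on the walk, $\sigma^\circ$ performs the prescribed operation. Copying and taking a ratio are imposed as new duties, whereas drawing a key is not. The same convention applies to copying along a directed path.

**Proof of Lemma 9(a).** Let the duty be $\theta_s^\lambda=\theta_t^\lambda$, where $s<t$ are coupled in $E_n$ and $\lambda$ has range $\mathbb T_p$.

Let $\omega$ generate $\mathbb T_{41}$. Label its forty elements other than $1$ by elements of $\mathbb T_p$, so that
$$\text{for all }\alpha\ne\beta,\text{ some }z\text{ has label }\alpha\text{ while }\omega z\text{ has label }\beta. \tag{4}$$
This is possible because there are at most twenty ordered pairs $(\alpha,\beta)$, and each can be given its own pair $(\omega^{2j-1},\omega^{2j})$. An *announcement* of $\alpha$ equals $1$ with probability $1-\delta$. Otherwise it is a uniformly chosen element with label $\alpha$.

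Build a channel in $\mathbb T_{41}$ along a $\rho(t)$-open walk from $\hat s$ to $v$ in $G[E_n]$. Its signal $\kappa_0$ is an announcement of $\theta_s^\lambda$. The node $t$ stores the product of the ratios, all of which are held by its parents. It also stores a freshly drawn announcement $b$ of $\theta_t^\lambda$. Copy both values along a directed path from $t$ to $v$ in $G[E_n]$.

The node $v$ recovers $\kappa_0$ by dividing the delivered value by this product. It adds a bonus $M>0$ to the utility when $\kappa_0$ and $b$ are both labelled and their labels differ.

This is an extension, and its new duties are decision duties of level $n$. Fix $\delta$ as in lemma 12. Against $\mu^\circ$, a strategy satisfying the new duties never receives the bonus. So (ii) follows from lemma 12.

For (i), choose $M$ so large that $U(\sigma^\circ,\tau)>0$ whenever the bonus has positive probability. This is possible because there are finitely many scenarios. It remains to show that a scenario that never pays the bonus satisfies the deleted duty, since lemma 12 then applies.

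Fix a possible state of all the old registers, and fix $r_2,\dots,r_q$. The old tables are positive and the old rules ignore the new registers. So this state is possible together with any keys, and with any announcements of the parameters that $\tau$ selects.

If $q=0$, neither parameter depends on a new register. The absence of a bonus then forces them to be equal.

If $q\ge1$, all the keys are determined by $\kappa_1$. Registers that depend on an announcement occur only at $s$ or later, so $\theta_s^\lambda=\varphi(\kappa_1)$ for some function $\varphi$. The new registers in $\rho(t)$ are just the ratios, so $\theta_t^\lambda=\psi(r_1)$ for some function $\psi$. The absence of a bonus means that
$$\psi(\kappa/z)=\varphi(\kappa)\quad\text{whenever $z$ has label }\varphi(\kappa). \tag{5}$$
Suppose $\varphi(\kappa)=\alpha\ne\beta=\varphi(\omega\kappa)$, and take $z$ from (4). Then (5) gives
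$$\alpha=\psi(\kappa/z)=\psi\big(\omega\kappa/(\omega z)\big)=\beta,$$
a contradiction. So $\varphi$ is constant. Letting $\kappa$ vary in (5) shows that $\psi$ is the same constant everywhere. Hence the duty holds.

The only new dependence on the parameters is through the announcements, so the width grows by $O(\delta)$. ∎

**Proof of Lemma 9(b).** Write the duty as $a=\xi$, where $\xi=\xi_1\cdots\xi_d$, $d\le2$, and each $\xi_l$ is a register of $y_l$ or its inverse. Let its range be $\mathbb T_m$. Put $p=5$ if $m=3$, and $p=3$ otherwise, so that $\mathbb T_m\cap\mathbb T_p=\{1\}$.

For a complex number $z$ of modulus one, let $W(z)$ denote a fresh random element of $\mathbb T_p$ with
$$P[W(z)=\zeta]=\frac{1+2\delta\,\mathrm{Re}(z\bar\zeta)}{p}.$$
This law is positive, and is uniform at $\delta=0$. Since $\sum_\zeta\zeta=\sum_\zeta\zeta^2=0$, we have
$$\mathbb E\,W(z)=\delta z. \tag{6}$$

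*Construction.* We have $n\ge1$ and $E_n=R(\mathcal B)$, with $\mathcal B=\mathcal B(E_{n-1})$. For each $l$, build a channel in $\mathbb T_p$ with signal $W(\xi_l)$, along the walk that lemma 11(a) gives for $(y_l,D_i)$.

Some forks may be hidden roots, which are not nodes of $G$. Consider an occurrence $s\leftarrow h_B\to t$, with $s$ on the side of the signal. Create a fresh name $\lambda$ with range $\mathbb T_p$, and give every node of $B$ a coordinate of this name. For each pair in $B$ coupled in $E_{n-1}$, impose the duty that their coordinates agree. The nodes $s$ and $t$ use $W(\theta_s^\lambda)$ and $W(\theta_t^\lambda)$ in place of the key they would have received. Let $h$ be the total number of such occurrences.

By (1), all the colliders are chance nodes in $\pi(D_i)$. No fork is a decision, because a decision outside $Z_i$ is later than $D_i$ and cannot be an ancestor of a collider. So the decisions on these walks are later than $D_i$, and they only copy.

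Let $r$ be the product of the ratios of all the channels. Give $D_i$ a new register $a'\in\mathbb T_p$, which $\sigma^\circ$ sets equal to $r$. This is not imposed as a duty. On the path of lemma 11(b), the second node draws $b=W(aa')$, which is then copied to $v$.

Let $\kappa$ be the product of the values that the channels deliver to $v$. The new utility is
$$u+M(\Phi-\gamma),\qquad \Phi=\mathrm{Re}(b\bar\kappa),\qquad \gamma=\delta^{1+d+2h},\qquad M>0.$$
This is an extension, its new duties are of the required kinds, and the width grows by $O(\delta)$. Fix $\delta$ as in lemma 12. Whenever the copying duties hold, the ratios telescope to give
$$\kappa=r\prod_{l=1}^dW(\xi_l)\prod_\lambda\nu_\lambda,\qquad \nu_\lambda=\frac{W(\theta_t^\lambda)}{W(\theta_s^\lambda)}, \tag{7}$$
where $\lambda$ runs over the $h$ fresh names.

*Property (i).* Let $\tau$ satisfy the nature duties against $\sigma^\circ$. Blocks are connected by couplings, so $\theta_s^\lambda=\theta_t^\lambda$ almost surely for each fresh name. Also $aa'=\xi r$. By (7), $b\bar\kappa$ is almost surely a product of $1+d+2h$ factors, one for each draw $W(z)$, each equal to $W(z)\bar z$ or its conjugate.

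By (6), each factor has conditional mean $\delta$ given everything drawn before it, whatever $\tau$ is. Taking conditional expectations from the last draw to the first gives $\mathbb E\,\Phi=\gamma$. So the added term has mean zero, and (i) follows from lemma 12.

*Property (ii).* Let $\sigma$ be a deficient pure strategy that satisfies the new list of duties against $\mu^\circ$.

For a fresh name, the law of the pair $\big(W(\theta_s^\lambda),W(\theta_t^\lambda)\big)$ is invariant under multiplying both entries by an element of $\mathbb T_p$. So its first entry is uniform and independent of $\nu_\lambda$. Moreover $\mathbb E\,\nu_\lambda=\delta^2$, by (6). Given the signals and the $\nu_\lambda$, the ratios are in bijection with the independent uniform keys that the forks send towards the signals.

Consider the joint law of the old registers up to $D_i$, the first $i$ actions, the ratios, the signals, the $\nu_\lambda$ and $b$. After this change of variables, it is the product of:

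- the old tables, averaged over the old names;
- the indicators of the first $i$ decision functions, which depend only on $X_{Z_i}$;
- a constant, for the ratios;
- the laws of the $\nu_\lambda$, of the signals given the $\xi_l$, and of $b$ given $aa'$.

The signals, the $\nu_\lambda$ and $b$ appear only in the last group of factors. The values $\xi_l$, $r$ and $aa'$ are determined by $X_{Z_i}$. So, given $X_{Z_i}$, the signals, the $\nu_\lambda$ and $b$ are independent and have the stated laws. By (6) and (7),
$$\mathbb E[\Phi\,|\,X_{Z_i}]=\gamma\,\mathrm{Re}\frac{aa'}{\xi r}\le\gamma .$$
Equality requires $a/\xi=r/a'$. This number then lies in $\mathbb T_m\cap\mathbb T_p$, so equality implies $a=\xi$.

If $\sigma$ satisfies the deleted duty almost surely, its old utility has negative mean by lemma 12, and the added term has mean at most zero. Otherwise $\mathbb E\,\Phi<\gamma$. There are finitely many pure strategies, so a sufficiently large $M$ makes $U(\sigma,\mu^\circ)$ negative for all those of the second kind. ∎
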